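# Exponential Growth under Data Removal in Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum-product network (SPN) that has to forget a training record must be replaced by a network for the remaining data. We ask how much larger this replacement has to be. For the empirical distribution on $d$ binary variables, the smallest tree SPN grows by a factor of $\Theta(\log d)$ in the worst case. If the distribution is smoothed, at any fixed rate, the worst-case factor is $2^{\Theta(d)}$. We construct a dataset whose smoothed distribution is computed exactly by a tree of depth four and polynomial size. After one record is removed, every SPN needs $2^{\Omega(d)}$ nodes, even if each probability may be wrong by a polynomial factor. Certified removal can therefore destroy the compression of an SPN, whichever algorithm performs it.

## 1 Introduction

Privacy laws such as the GDPR allow people to withdraw their data, and machine unlearning carries such a withdrawal over to trained models. The usual standard is certified removal [9], under which the updated model must be hard to distinguish from a retrained one. Becker and Liebig [3] achieved this for sum-product networks with UnlearnSPN. Their algorithm needs the unpruned output of LearnSPN [8], and they leave open whether removal can be combined with pruning. Any attempt to keep networks small under removal presupposes that a small network for the remaining data exists. This raises our question:

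> *By how much can the smallest SPN for a dataset grow when one record is removed?*

A record is a small part of a dataset, but an SPN cannot subtract. We show that the answer depends on whether the estimated distribution is smoothed.

To our knowledge, the question has not been studied for SPNs. Its closest relative is the DNF exception problem [13], in which deleting satisfying assignments causes only polynomial growth. Memory lower bounds for unlearning [16] concern what the learner must remember, rather than the size of the model that must be produced.

Subtraction in general is known to be exponentially powerful [20]. Cavalar et al. [6] and Arenas et al. [2] recently proved optimal $2^{\Omega(d)}$ separations, using functions that are hard because of where they vanish. Even subtracting a constant can be expensive [7, 11, 14, 19]. These results do not apply to data removal. There, the subtracted term must be the contribution of one record, and what remains must again be a smoothed dataset. Such a distribution has no zeros, and neighbouring points have comparable probabilities. We obtain the optimal $2^{\Omega(d)}$ bound under these constraints, for noise rates arbitrarily close to $1/2$, and against approximation. We build on the three-colour function of [2], Razborov's corruption method [18], and Hrubeš's observation that a sufficiently large positive term can absorb a subtraction [11].

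Sections 2 and 3 introduce SPNs and certified removal. Section 4 treats unsmoothed distributions, and Section 5 treats smoothed ones. Section 6 discusses limitations and open questions.

Our contributions are the following:

- Without smoothing, the worst-case growth factor of tree SPNs lies between $1+\log d$ and $1+3\lceil\log d\rceil$ (Theorem 1).
- With any fixed amount of smoothing, it is $2^{\Theta(d)}$. The lower bound allows shared nodes, any depth, and a polynomial error factor (Theorem 2).
- This lower bound applies to every $\epsilon$-certified removal algorithm for a pointwise accurate learner, for every finite $\epsilon$ (Corollary 2).

## 2 Sum-Product Networks

All variables are binary, and logarithms have base 2. We write $\operatorname{dist}$ for Hamming distance and $|y|$ for the number of ones in $y$.

**Definition 1 (SPN [15]).** An SPN is a rooted directed acyclic graph with three kinds of nodes. A leaf computes a non-negative function of one variable. A sum node computes a non-negative combination of children with equal scopes. A product node multiplies children with disjoint scopes. The scope of a node is the set of variables below it.

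Such a network can be normalized bottom-up without adding nodes, so we ignore positive constant factors. LearnSPN produces trees. We write $L(P)$ for the least number of leaves in a tree SPN computing $P$. Every distribution on $d$ variables satisfies $d\le L(P)\le d2^d$.

**Definition 2 (Smoothed distribution).** For a nonempty dataset $X\subseteq\{0,1\}^d$ and $0\le\eta<1$, let
$$\kappa_x(y)=\eta^{\operatorname{dist}(x,y)},\qquad K_X=\sum_{x\in X}\kappa_x,\qquad P^\eta_X=\frac{K_X}{|X|(1+\eta)^d},$$
where $0^0=1$.

Thus $P_X^0$ is the empirical distribution. The distribution $P_X^\eta$ draws a record and flips each bit with probability $\eta/(1+\eta)$. It is the standard kernel estimator for binary data [1]. If LearnSPN splits variables only when the data factorize exactly, and otherwise keeps splitting the data, it computes $P_X^0$. Smoothing all its leaves at a common rate then gives $P_X^\eta$.

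A *rectangle* is a function $\rho(y)=f(y_A)g(y_B)$, where $f,g\ge0$ and $(A,B)$ partitions the variables. It is *balanced* if each side contains at least a third of them. The following decomposition is standard [12, 17].

**Lemma 1.** *Take an SPN with $s$ nodes on $d$ variables, and fix all variables outside a set $Y$ with $|Y|\ge2$. The resulting function is a sum of at most $ds$ balanced rectangles on $Y$.*

*Proof.* Make all product nodes binary, which gives at most $ds$ nodes. Consider the nodes whose scope contains between one third and two thirds of $Y$, and replace them by zero one at a time. Each replacement removes from the output the value of that node times a non-negative function of the variables outside its scope. This is a balanced rectangle. At the end, every node whose scope contains at least a third of $Y$ is zero, by induction from the leaves. This includes the root. ∎

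## 3 Certified Removal

Throughout, $x\in X$ is the record to be removed, and $X'=X\setminus\{x\}$ is nonempty.

**Definition 3 ($\epsilon$-certified removal [9]).** An unlearning algorithm $\mathcal U$ is $\epsilon$-CR for a learner $\mathcal A$ if, for all $X$, $x$ and sets $\mathcal T$ of models, the probabilities of $\mathcal U(\mathcal A(X),x)\in\mathcal T$ and $\mathcal A(X')\in\mathcal T$ differ by a factor of at most $e^\epsilon$.

We allow $\mathcal U$ to read any stored state, including the training data.

**Definition 4 (Accuracy and growth).** An SPN $\Phi$ is *within a factor $R$* of $P$ if $P(y)/R\le\Phi(y)\le RP(y)$ for all $y$. The *growth factor* is
$$\gamma_\eta(d)=\max_{X\subseteq\{0,1\}^d,\ x\in X}\ \frac{L(P^\eta_{X'})}{L(P^\eta_X)}.$$

Pointwise accuracy is the relevant notion for removal. The distributions $P_X^\eta$ and $P_{X'}^\eta$ are always within total variation distance $1/|X|$. A tolerance in total variation would therefore accept the old model, although one likelihood query may expose $x$.

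## 4 Removing Data without Smoothing

For $\eta=0$, removing $x$ sets one value of the distribution to zero. This can be done by rewriting the network.

**Theorem 1.** *For all $d\ge1$, we have $1+\log d\le\gamma_0(d)\le1+3\lceil\log d\rceil$.*

*Proof of Theorem 1.*

**Upper bound.** Take a tree with $s$ leaves for $P_X^0$. By merging nodes, we may assume that every inner node has at least two children and that no product node has a product child.

Suppose a variable $v$ occurs in $s_v$ leaves. Fewer than $s_v$ sum nodes have $v$ in their scope. Every product node with $v$ in its scope has a child that is one of these leaves or sum nodes. Hence the scope sizes of all product nodes add up to at most $2s$. Replace each product node by a balanced binary tree of products. The scope sizes of the binary product nodes then add up to at most $2s\lceil\log d\rceil$.

For a node $f$, let $f^\circ$ be its function with the value at $x$, restricted to its scope, set to zero. For a leaf, $f^\circ$ is again a leaf. For inner nodes,
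$$\Big(\sum_i w_if_i\Big)^\circ=\sum_iw_if_i^\circ,\qquad (fg)^\circ=f^\circ g+f(x)\,\delta_f\,g^\circ .$$
Here the scope of $f$ is at least as large as that of $g$, and $\delta_f$ is the product of the indicator leaves of $x$ over the scope of $f$. Applying these rules from the root gives a tree for $P^0_{X'}$.

This tree contains the $s$ modified leaves. The factors $\delta_f$ add at most $2s\lceil\log d\rceil$ leaves. Finally, a leaf is copied whenever it lies below the smaller child $g$ of a product. The scope at least doubles at each such product, so the copies add at most $s\log d$ leaves.

**Lower bound.** Let $X=\{0,1\}^d$ and $x=0$, so that $L(P_X^0)=d$. Consider a tree with scope $S$ that vanishes at $0$ and is positive at exactly $k$ unit vectors. We claim that it has at least $|S|+k\log k$ leaves, where $0\log 0=0$. The proof is an induction in the style of Hansel [10]. Assume that all inner nodes are binary and all weights are positive. The claim holds for a leaf.

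*Case product node.* One child vanishes at $0$. The $k$ unit vectors must belong to its scope, and it is positive at all of them. Apply the claim to this child. The other child has at least one leaf per variable.

*Case sum node.* Both children vanish at $0$, and together they cover the $k$ unit vectors. By convexity, they have at least $2|S|+k\log k-k\ge|S|+k\log k$ leaves.

Taking $k=|S|=d$ gives $L(P^0_{X'})\ge d+d\log d$. ∎

The rewriting only bounds the size. It is not a certified removal, since its output displays $x$.

Call a leaf *$\eta$-smooth* if the ratio of its two values lies in $[\eta,1/\eta]$.

**Corollary 1.** *For $0<\eta<1$, the bounds of Theorem 1 also hold for $P_X^\eta$, if only trees with $\eta$-smooth leaves are admitted.*

*Proof of Corollary 1.* The $\eta$-smooth leaves are exactly the images of non-negative leaves under the invertible matrix $\left(\begin{smallmatrix}1&\eta\\ \eta&1\end{smallmatrix}\right)$. Applying this matrix at every leaf applies its $d$-th tensor power to the output. This gives a size-preserving correspondence between trees for $P_X^0$ and trees with $\eta$-smooth leaves for $P_X^\eta$. ∎

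An SPN for a smooth distribution need not have smooth leaves, however. We show next that this freedom changes the answer.

## 5 Removing Data with Smoothing

Fix $0<\eta<1$ and put $\theta=(1+\eta)/2$. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on $\eta$ only.

The dataset has three parts. The first part is hard to represent, and an error-correcting code keeps it hard after smoothing. The second part is a background that absorbs the required subtraction everywhere except near one point. The third part is the record $x$, which absorbs the subtraction near that point.

### 5.1 The Dataset

Choose positive integers $C_1\ge200$, $C_2$ and $C_3$, in this order, such that
$$\eta^{C_1/16}\le2^{-6},\qquad\theta^{C_2/4}\le2^{-3},\qquad 2^{C_2+2}\,\eta^{C_2C_3/2-C_1}\le1. \tag{1}$$
Let $b$ and $q$ be sufficiently large integers, with $q$ divisible by 5, and put $m=bq$. The construction uses at most $C_4m$ variables for a constant $C_4\ge1$. We assume $C_4m\le d\le2^b$.

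**Lemma 2.** *There is a graph $\Gamma$ on $q$ vertices, with maximum degree 4 and with edges coloured $1,2,3$, that has the following properties.*

1. *Deleting all edges of any one colour leaves components with at most 9 vertices.*
2. *Every bipartition with at least $q/4$ vertices on each side is crossed by at least $\beta q$ edges, for an absolute constant $\beta>0$.*

*Proof.* By [4], there is a constant $\beta_0>0$ such that, for every large number of vertices, some 4-regular graph has at least $\beta_0|S|$ edges leaving each set $S$ of at most half its vertices. Take such a graph on $q/5$ vertices. Replace each edge by a path of three edges coloured $1,2,3$. Deleting a colour cuts every path, which gives property 1.

Suppose a bipartition as in property 2 is crossed by $k<q/16$ edges. A side with $n_0$ original vertices has at most $9n_0+2k$ vertices, so $n_0\ge q/72$ on both sides. At least $\beta_0q/72$ paths therefore join the two sides, and each contains a crossing edge. ∎

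Let $G$ consist of $b$ disjoint copies of $\Gamma$. We identify $z\in\{0,1\}^m$ with a vertex set of $G$. Write $z=(z^1,\dots,z^q)$, where the block $z^j\in\{0,1\}^b$ describes the copies of vertex $j$.

Following [2], let $h(z)=1$ if the edges induced by $z$ have no colour or all three colours, and let $h(z)=0$ otherwise. In particular, $h=1$ on independent sets and $h=0$ on sets that induce exactly one edge. If $\chi_i(z)$ indicates that $z$ induces no edge of colour $i$, then
$$h+2=\sum_{i}(1-\chi_i)+\sum_{i<i'}\chi_i\chi_{i'}. \tag{2}$$

Each block is encoded together with $b$ auxiliary bits. Put $r=C_1b$. The second property below is a quantitative form of the frameproof property [5].

**Lemma 3.** *There is a map $\operatorname{enc}:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}^r$ with the following properties.*

1. *For a fixed first argument and a uniform second argument, each of the $C_1$ consecutive $b$-bit parts of the output is uniform.*
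2. *Let $u,u',u''$ be the images of three arguments, the third different from the first two. Then $u_i=u'_i\ne u''_i$ for at least $r/8$ positions $i$.*

*Proof.* For each first argument and each part, apply an independent random permutation of $\{0,1\}^b$ to the second argument. This gives property 1.

For independent uniform words, property 2 fails with probability at most $e^{-r/32}$ by Hoeffding's inequality. This includes the case where the first two arguments coincide. Sampling at most three values without replacement increases probabilities by a factor of at most 2 per part. The total failure probability is thus at most $2^{6b}2^{C_1}e^{-C_1b/32}<1$. ∎

In particular, the code has minimum distance at least $r/8$. For $z,\omega\in\{0,1\}^m$, let $\operatorname{Enc}(z,\omega)$ be the concatenation of the words $\operatorname{enc}(z^j,\omega^j)$. For $y\in\{0,1\}^{rq}$, define
$$H(y)=\sum_{z,\omega}h(z)\,\kappa_{\operatorname{Enc}(z,\omega)}(y),\qquad W(y)=\sum_{z,\omega}\kappa_{\operatorname{Enc}(z,\omega)}(y)=\prod_{j=1}^qW_0(y^j).$$
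Here $W_0$ is the sum of the kernels of the $4^b$ codewords of one block.

At most one codeword is at distance less than $r/16$ from a given word. The others contribute at most $\xi:=4^b\eta^{r/16}\le2^{-4b}$ to $W_0$. Since $q\le 2^b$, we obtain
$$W_0\le1+\xi,\qquad H\le W\le(1+\xi)^q\le1+2^{1-3b}\le2. \tag{3}$$

We add two further groups of variables.

The *guard* $t$ consists of $\ell=C_2b$ pairs of *segments*, each segment having $C_3q$ variables. Its length is $\lambda=2C_2C_3m$. A *pattern* $p\in\{0,1\}^\lambda$ is all ones on one segment of each pair and all zeros on the other. There are $2^\ell$ patterns, each of weight $\lambda/2$.

The *tag* $a$ has $\tau$ variables, where $\tau$ is the least integer such that
$$N:=(1+\eta)^\tau\ \ge\ N_0:=2\eta^{-\lambda/2}2^\ell\theta^{\ell/4}.$$
Then $N\le2N_0$ and $\tau=O(m)$.

**Definition 5.** The dataset $X$ consists of the following distinct records, written as (guard, tag, code):

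- $(p,0,\operatorname{Enc}(z,\omega))$ for all patterns $p$, all $\omega$, and all $z$ with $h(z)=1$;
- $(1^\lambda,a,\operatorname{Enc}(z,\omega))$ for all $a$, $z$ and $\omega$;
- the record $x=(0,0,0)$.

Any of the $d$ variables left unused are zero in every record. They contribute only univariate factors, which we suppress. We have
$$K_X(t,a,y)=\eta^{|a|}\sum_p\kappa_p(t)H(y)+N\eta^{\lambda-|t|}W(y)+\eta^{|t|+|a|+|y|}. \tag{4}$$

### 5.2 The Network before Removal

**Proposition 1.** *$P_X^\eta$ is computed by a tree SPN of depth four with $2^{O(b)}$ leaves.*

*Proof of Proposition 1.* Call a function *cheap* if it is a sum of $2^{O(b)}$ products of non-negative univariate functions. Every non-negative function of $O(b)$ variables is cheap. Call a function *simple* if it is a sum of $2^{O(b)}$ products of cheap functions with disjoint scopes. It suffices to show that $K_X$ is simple. We repeatedly use the identity
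$$\prod_jf_j-\prod_jf'_j=\sum_j\Big(\prod_{i<j}f'_i\Big)(f_j-f'_j)\Big(\prod_{i>j}f_i\Big). \tag{5}$$

**Step 1: $H+2W$ is simple.** By Lemma 2, each of $\chi_i$ and $\chi_i\chi_{i'}$ is a product of indicators on disjoint groups of at most 9 blocks. By (5), $1-\chi_i$ is a sum of at most $q$ such products. By (2), $h+2$ is therefore a sum of $O(q)$ such products.

Sum one of these products against $\kappa_{\operatorname{Enc}(z,\omega)}(y)$ over all $z$ and $\omega$. The result factorizes over the same groups. Each factor is non-negative and depends on at most $9r$ variables, so it is cheap.

Now put $T_p=2\eta^{|a|}\kappa_p(t)W(y)$ and $U=N\eta^{\lambda-|t|}W(y)$. By (4),
$$K_X=\sum_p\eta^{|a|}\kappa_p(t)\,(H+2W)+D,\qquad D=\kappa_x+U-\sum_pT_p.$$
It remains to show that $D$ is simple.

**Step 2: comparison on a region.** The *units* are the guard segments, the tag and the code blocks. For a set $Z$ of segments, let $\mathcal R_Z$ be the set of inputs whose nonzero segments are exactly those in $Z$. There are $4^\ell=2^{O(b)}$ such regions, and each is a product of sets $\mathcal R_j$ over the units.

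Each of $\kappa_x$, $U$ and $T_p$ is a product of strictly positive functions on the units. On the segments and the tag, these are themselves products of univariate functions. Let $F=\prod_j f_j$ and $F'=\prod_j f'_j$ be two functions of this form, with $F'\le F$ on $\mathcal R_Z$. We claim that $\mathbf 1_{\mathcal R_Z}F$ and $\mathbf 1_{\mathcal R_Z}(F-F')$ are simple.

The maximum of $F'/F$ on $\mathcal R_Z$ is the product of the maxima of $f'_j/f_j$ on $\mathcal R_j$. We can thus rescale the factors so that $f'_j\le f_j$ on $\mathcal R_j$ for every $j$. By (5), it suffices that $f_j$, $f'_j$ and $f_j-f'_j$ are cheap after multiplication by $\mathbf 1_{\mathcal R_j}$.

This is automatic on a code block. On a segment or the tag, $\mathcal R_j$ is a disjoint union of at most $d$ subcubes: for a nonzero segment, split by the position of the first one. On each subcube, the same rescaling and (5), now applied to single variables, write $f_j-f'_j$ as a sum of at most $d$ non-negative products. The claim follows.

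**Step 3: $D$ is simple on every region.**

*Case $|Z|<\ell/4$.* Here $|t|\le\lambda/8$, so
$$\kappa_p(t)\le\eta^{\lambda/2-|t|}\le\eta^{\lambda/4}\eta^{|t|}.$$
Also $W(y)\le2\le2\eta^{-C_1m}\eta^{|y|}$. By (1),
$$2^\ell\,T_p/\kappa_x\le2^{\ell+2}\eta^{(C_2C_3/2-C_1)m}\le1.$$
Step 2 now applies to each term of
$$D=U+\sum_p\big(2^{-\ell}\kappa_x-T_p\big).$$

*Case $|Z|\ge\ell/4$.* Let $k_p$ be the number of segments in $Z$ on which $p$ is zero. A segment on which $p$ is one contributes a factor 1 to $\kappa_p(t)/\eta^{\lambda-|t|}$. A segment on which $p$ is zero and $t$ has $i$ ones contributes $\eta^{2i-C_3q}$. Hence
$$T_p\le w_pU,\qquad\text{where }w_p=2\eta^{-\lambda/2}\eta^{2k_p}/N.$$
The sum $\sum_p\eta^{2k_p}$ factorizes over the pairs of segments. A pair with zero, one or two segments in $Z$ contributes $2$, $1+\eta^2\le2\theta$ or $2\eta^2\le2\theta^2$, respectively. The sum is therefore at most $2^\ell\theta^{|Z|}$, and $\sum_pw_p\le N_0/N\le1$. Step 2 applies to each term of
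$$D=\kappa_x+\Big(1-\sum_pw_p\Big)U+\sum_p(w_pU-T_p).$$

Summing over the regions shows that $D$ is simple. ∎

### 5.3 The Network after Removal

We first adapt Razborov's corruption bound [18] to the graph $G$. For a measure $\mu$, write $\mu(\varphi)=\sum_z\mu(z)\varphi(z)$.

**Lemma 4.** *There are a probability measure $\mu$ on the independent sets of $G$, a measure $\nu$ of mass at most 1 on the sets inducing exactly one edge, and constants $C_0,c_0>0$ with the following property. If $\varphi$ is a rectangle on $\{0,1\}^m$ with $\varphi\le M$, and its partition is crossed by at least $\beta m$ edges, then*
$$\mu(\varphi)\le C_0\,\nu(\varphi)+2^{-c_0m}M.$$

*Proof.* Draw a uniform independent set $J$ and then a uniform subset $z\subseteq J$. Let $\mu$ be the law of $z$, and put $\bar\varphi(J)=\mathbb E[\varphi(z)\mid J]$.

The *neighbourhood* of an edge $uv$ consists of $u$, $v$ and their neighbours, so it has at most 8 vertices. The edge is *free* if $J$ avoids its neighbourhood. To define $\nu$, also draw a uniform edge $uv$. Output $z+u+v$ if this edge is free, and output nothing otherwise. The set $z+u+v$ induces exactly one edge.

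**There are many free crossing edges.** Greedily choose $\Omega(m)$ crossing edges with disjoint neighbourhoods. Conditioned on $J$ outside one neighbourhood, its part inside is uniform on a family of at most $2^8$ sets, which includes the empty set. Each chosen edge is thus free with conditional probability at least $2^{-8}$. By the Chernoff bound, there is a constant $\sigma>0$ such that at least $\sigma m$ crossing edges are free, except with probability $2^{-\Omega(m)}$.

**Influences are small.** For an independent set $S$ and $u\in S$, define
$$I_u(S)=\big|\mathbb E_{z\subseteq S-u}[\varphi(z)-\varphi(z+u)]\big|.$$
Then $\sum_{u\in S}I_u(S)=2\,\mathbb E_{z\subseteq S}[\varphi(z)\Sigma(z)]$, where $\Sigma$ is a sum of $|S|\le m$ independent uniform signs. Distinguish whether $\Sigma\le\sigma m/16$, and apply Hoeffding's inequality. This gives
$$\sum_{u\in S}I_u(S)\le\frac{\sigma m}{8}\bar\varphi(S)+2^{-\Omega(m)}M. \tag{6}$$

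**A free crossing edge can be added.** Write $\varphi=f(z_A)g(z_B)$, and let $uv$ be free with $u\in A$ and $v\in B$. Given $J$, let $f_0,f_1$ be the means of $f(z_A)$ and $f(z_A+u)$. Define $g_0,g_1$ in the same way, using $v$. All non-negative numbers satisfy
$$f_0g_0\le f_1g_1+|f_0-f_1|\,g_0+f_0\,|g_0-g_1|.$$
Indeed, the right side is at least $f_0g_0+(f_0-\min(f_0,f_1))(g_0-\min(g_0,g_1))$. Since $z_A$ and $z_B$ are independent given $J$, this inequality reads
$$\bar\varphi(J)\le\mathbb E[\varphi(z+u+v)\mid J]+I_u(J+u)+I_v(J+v).$$

Sum it over the free crossing edges and average over $J$. The sets $J+u$ and $J+v$ are independent, each pair $(S,u)$ occurs at most four times, and $G$ has at most $2m$ edges. Using (6), we obtain
$$\sigma m\,\mu(\varphi)\le2m\,\nu(\varphi)+\frac{\sigma m}{2}\mu(\varphi)+2^{-\Omega(m)}M.$$
Rearranging proves the lemma. ∎

A rectangle on the code variables may cut through the blocks, in which case it is not a rectangle in $z$. The next proof shows that such cuts either cost little or make the rectangle negligible.

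**Proposition 2.** *Every SPN within a factor $2^b$ of $P^\eta_{X'}$ has at least $2^{\Omega(m)-2b}/d$ nodes.*

*Proof of Proposition 2.* Fix the guard, the tag and the unused variables to zero. By (4),
$$K_{X'}(0,0,y)=2^\ell\eta^{\lambda/2}\big(H(y)+\delta W(y)\big),\qquad \delta=N\eta^{\lambda/2}2^{-\ell}\le4\theta^{\ell/4}\le4\cdot2^{-3b}.$$
After scaling, an SPN with $s$ nodes as in the statement yields a function $Q$ with
$$H+\delta W\le Q\le4^b(H+\delta W).$$
Put $M=2^{2b+2}$. By (3), we have $Q\le MW$ and $Q\le M$.

Let $\tilde\mu$ and $\tilde\nu$ be the images of $\mu$ and $\nu$ under $z\mapsto\operatorname{Enc}(z,\omega)$, with $\omega$ uniform. At the point $\operatorname{Enc}(z,\omega)$, the term indexed by $(z,\omega)$ contributes 1 to $W$. By (3), all other terms together contribute at most $2^{1-3b}$. Since $h=1$ on the support of $\mu$ and $h=0$ on the support of $\nu$,
$$\tilde\mu(Q)\ge1,\qquad\tilde\nu(Q)\le4^b(2^{1-3b}+2\delta)\le10\cdot2^{-b}. \tag{7}$$

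We show that every balanced rectangle $\rho\le Q$ satisfies
$$\tilde\mu(\rho)\le C_0\,\tilde\nu(\rho)+2^{-\Omega(m)}M. \tag{8}$$
Let $(A,B)$ be its partition. In block $j$, call the positions on the smaller side the *minority positions*, breaking ties arbitrarily, and let $s_j$ be their number. Put $\alpha=\min(1,c_0/2)$.

**Case $\sum_js_j\le\alpha m$.** Assign each block to its majority side. Each side receives at least $(rq/3-\alpha m)/r\ge q/4$ blocks. By Lemma 2, the induced partition of $G$ is crossed by at least $b\cdot\beta q=\beta m$ edges.

Fix $\omega$. For every assignment $\pi$ to the minority positions, the function
$$z\mapsto\rho(\operatorname{Enc}(z,\omega))\cdot\mathbf 1[\operatorname{Enc}(z,\omega)\text{ agrees with }\pi]$$
is a rectangle for the induced partition, and it is bounded by $M$. Apply Lemma 4, sum over the at most $2^{c_0m/2}$ assignments $\pi$, and average over $\omega$. This gives (8).

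**Case $\sum_js_j>\alpha m$.** Call block $j$ *cut* if $s_j\ge\alpha b/2$. The other blocks contribute at most $\alpha m/2$ to the sum, and $s_j\le r/2$ for all $j$. Hence at least $\alpha q/C_1$ blocks are cut.

Draw $y=\operatorname{Enc}(z,\omega)$ and $y'=\operatorname{Enc}(z',\omega')$ independently from $\tilde\mu$. Since $\rho$ is a rectangle,
$$\tilde\mu(\rho)^2=\mathbb E\big[\rho(y_A,y'_B)\,\rho(y'_A,y_B)\big]\le M^2\,\mathbb E\,W(y_A,y'_B). \tag{9}$$
Condition on $z$ and $z'$. The blocks are then independent.

Consider a cut block with codewords $u$ and $u'$. Let $\operatorname{dist}_A$ and $\operatorname{dist}_B$ denote distances on its two sides. The mixed word $(u_A,u'_B)$ has distance $\operatorname{dist}_A(u,u')$ from $u'$ and distance $\operatorname{dist}_B(u,u')$ from $u$. It agrees with both words wherever they agree with each other. By property 2 of Lemma 3, it therefore has distance at least $r/8$ from every other codeword. Thus
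$$W_0(u_A,u'_B)\le\eta^{\operatorname{dist}_A(u,u')}+\eta^{\operatorname{dist}_B(u,u')}+\xi.$$

Each side contains at least $\alpha b/(2C_1)$ positions of a single $b$-bit part. By property 1 of Lemma 3, $u$ is uniform on these positions, and it is independent of $u'$. Hence
$$\mathbb E\,W_0(u_A,u'_B)\le2\theta^{\alpha b/(2C_1)}+\xi\le2^{-\Omega(b)}.$$
By (3), the blocks that are not cut contribute a factor of at most 2 in total. It follows that $\mathbb E\,W(y_A,y'_B)\le2^{-\Omega(bq)}=2^{-\Omega(m)}$. Now (9) gives (8).

**Conclusion.** By Lemma 1, $Q$ is a sum of at most $ds$ balanced rectangles, each bounded by $Q$. Summing (8) over them and using (7) gives
$$1\le10C_02^{-b}+ds\,2^{-\Omega(m)}M.$$
The first term on the right is at most $1/2$ for large $b$, and the bound on $s$ follows. ∎

### 5.4 Growth under Certified Removal

We now combine the two propositions.

**Theorem 2.** *For every $0<\eta<1$ there are constants $c,C>0$ with the following property. For all sufficiently large $d$ and every $R$ with $d\le R\le2^{cd}$, there are a dataset $X\subseteq\{0,1\}^d$ and a record $x\in X$ such that:*

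1. *$P_X^\eta$ is computed exactly by a tree SPN of depth four with at most $R^C$ leaves;*
2. *every SPN within a factor $R$ of $P^\eta_{X\setminus\{x\}}$ has at least $2^{cd}$ nodes.*

*In particular, $\gamma_\eta(d)=2^{\Theta(d)}$.*

*Proof of Theorem 2.* Put $b=\lceil\log R\rceil$, and let $q$ be the largest multiple of 5 with $C_4bq\le d$. If $c$ is small and $d$ is large, then $b$ and $q$ are sufficiently large, $d\le2^b$, and $m\ge d/(2C_4)$.

Proposition 1 gives the first statement. Proposition 2 gives the second, since $b\le cd+1$ and $c$ can be chosen small compared with the constant in $\Omega(m)$.

Taking $R=d$ yields $\gamma_\eta(d)\ge2^{\Omega(d)}$, because a tree without unary nodes has fewer than twice as many nodes as leaves. The upper bound $\gamma_\eta(d)\le2^d$ follows from $d\le L(P)\le d2^d$. ∎

**Corollary 2.** *Fix $0<\eta<1$. Let $\mathcal A$ be a learner whose output is always within a factor $d$ of the smoothed distribution of its input. Let $\mathcal U$ be $\epsilon$-CR for $\mathcal A$, with $\epsilon<\infty$. For large $d$, there are $X$ and $x$ such that $P^\eta_X$ has an exact SPN of size $d^{O(1)}$, while $\mathcal U(\mathcal A(X),x)$ has $2^{\Omega(d)}$ nodes with probability one.*

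*Proof of Corollary 2.* Apply Theorem 2 with $R=d$. Let $\mathcal T$ be the set of networks that are not within a factor $d$ of $P_{X'}^\eta$. Retraining produces a member of $\mathcal T$ with probability zero. By Definition 3, so does $\mathcal U$. ∎

Suppose in particular that $\mathcal A$ compresses its network to within a polynomial of the smallest size. Then $\mathcal A(X)$ has polynomial size, but the stored state and the removal time cannot both be subexponential.

Hiding the network from the observer does not avoid the lower bound. Suppose a deterministic unlearning algorithm is compared with exact retraining through only one sample of its output network. Definition 3, applied to that sample, says precisely that the network is within a factor $e^\epsilon$ of $P^\eta_{X'}$. Theorem 2 with $R=d$ already covers this for all $\epsilon\le\ln d$.

## 6 Conclusion and Future Work

We determined the worst-case growth of tree SPNs under the removal of one record. It is $\Theta(\log d)$ without smoothing and $2^{\Theta(d)}$ with any fixed amount of smoothing. The exponential bound also holds for networks with shared nodes and for pointwise approximations.

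For the pruning question of Becker and Liebig, this separates two kinds of compression of exact fits. If all leaves remain $\eta$-smooth, a network that is only logarithmically larger always exists after a removal. If compression may produce arbitrary leaves, one removal can undo an exponential saving.

Our example is a worst case, and it says nothing about typical datasets. Its number of records is $n=2^{\Theta(d)}$, which exponential growth requires, since $nd$ leaves always suffice. In terms of $n$, the network grows from $(\log n)^{O(1)}$ to $n^{\Omega(1)}$ nodes.

Three questions remain open. The first is whether exponential growth occurs for Gaussian kernels on continuous data. The second is how the growth behaves when leaves must be $\eta'$-smooth for some $0<\eta'<\eta$, which lies between Corollary 1 and Theorem 2. The third is whether an efficient learner with certified removal can stay close to the smallest size among trees with smooth leaves, where growth is not an obstacle.
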